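# A Product Formula for the Temporal Parallelization of Bayesian Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Särkkä and García-Fernández that Bayesian filtering and smoothing densities are prefix sums of associative operators. Multiplying the two components of their filtering operator cancels its denominator, so a product of any number of elements, under any bracketing, is given by a single integral. This one formula yields both the associative property and the filtering theorem. The smoothing operator is the special case of unit likelihoods. We also recover the linear/Gaussian combination rules, allowing singular covariance and information matrices.

## I. Introduction

Bayesian filters and smoothers estimate the hidden states of a dynamic system from $n$ noisy measurements, classically in $n$ sequential steps. Särkkä and García-Fernández [1] showed that both computations are all-prefix-sums operations, which a parallel scan [2], [3] completes in $O(\log n)$ rounds. Their filtering element is a pair $(f,g)$ formed by a conditional density and a likelihood. Their proof checks associativity by expanding both components under both bracketings. It then identifies the prefix sums by an induction and a separate boundary step, and repeats this process for smoothing.

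We know of no other complete proof, but several works come close. The review in [4] takes associativity from [1] and observes that evaluating the product from left to right reproduces the ordinary filter. Hassan, Särkkä, and García-Fernández [5] scan unnormalized potentials in finite-state models. Theirs is the closest earlier argument, although it concerns a different operator and a two-filter smoother. Composing unnormalized kernels, and splitting such a kernel into its mass and a Markov kernel, are standard in the theory of Feynman–Kac and hidden Markov models [6], [7]. Di Lavore, Román, and Széles [8] show that normalized composition is not associative when the masses are discarded, and that left bracketing agrees with normalizing once at the end. Related composition laws for smoothing are given in [9].

The contribution of this article is a proof of the filtering and smoothing theorems of [1], for the original elements and operators, in which the associativity calculations disappear. The idea of using unnormalized kernels comes from [5]–[7]. We use it to obtain one formula that gives associativity and the value of the prefix sums together, including when likelihoods vanish and the kernel does not determine the pair. The tools are the product rule for densities and Tonelli's theorem. No result of [1] is assumed.

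Section II fixes the model and notation. Section III states the results, whose entire proof is in Appendices I and II. Section IV treats linear/Gaussian systems and is not needed for the general theorems. Section V compares the proof with earlier arguments, and Section VI concludes.

## II. Background

### A. Bayesian filtering and smoothing

The states $x_k\in\mathbb R^{n_x}$ form a Markov chain with transition densities $p(x_k\mid x_{k-1})$. Given the states, the measurements $y_k\in\mathbb R^{n_y}$ are independent with densities $p(y_k\mid x_k)$. As in [1], the initial state is integrated out, so conditioning on $x_0$ has no effect. For example, $p(x_1\mid x_0)$ means $p(x_1)$. The model is then

$$
p(x_{1:k},y_{1:k})=\prod_{t=1}^{k}p(x_t,y_t\mid x_{t-1}), \tag{1}
$$

where $p(x_t,y_t\mid x_{t-1})=p(y_t\mid x_t)\,p(x_t\mid x_{t-1})$.

We fix measurements with $0<p(y_{1:k})<\infty$ for $k\le n$. The quantities sought are the filtering densities $p(x_k\mid y_{1:k})$, the marginal likelihoods $p(y_{1:k})$, and the smoothing densities $p(x_k\mid y_{1:n})$.

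All functions are measurable, $0\cdot\infty=0$, and identities between densities of the model hold almost everywhere. All integrands are nonnegative, so by Tonelli's theorem the order of integration is immaterial.

### B. Parallel scan

**Definition 1.** The *prefix sums* of $a_1,\dots,a_n$ under an associative operator $\otimes$ are the products $a_1\otimes\cdots\otimes a_k$ for $k=1,\dots,n$.

To compute them in parallel [2], [3], first form all the products $a_{2i-1}\otimes a_{2i}$. Scanning this half-length sequence recursively gives the even-indexed prefix sums, and one more round gives the odd-indexed ones. The total cost is $O(\log n)$ rounds and $O(n)$ applications of $\otimes$.

## III. Parallel Bayesian filtering and smoothing

This section recalls the elements and operators of [1] and states the product formula and the two theorems.

### A. Bayesian filtering

Let $\mathcal F$ be the set of pairs $(f,g)$ such that, for every $z\in\mathbb R^{n_x}$, the function $f(\cdot\mid z)$ is a probability density on $\mathbb R^{n_x}$ and $0\le g(z)<\infty$.

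**Definition 2.** The filtering operator is $(f_i,g_i)\otimes(f_j,g_j)=(f_{ij},g_{ij})$, where

$$
\begin{aligned}
f_{ij}(x\mid z)&=\frac{1}{D(z)}\int g_j(x')f_j(x\mid x')f_i(x'\mid z)\,dx',\\
g_{ij}(z)&=g_i(z)D(z),\\
D(z)&=\int g_j(x')f_i(x'\mid z)\,dx'.
\end{aligned} \tag{2}
$$

This definition requires $0<D(z)<\infty$. As in [1], statements about $\otimes$ refer to products that are defined. Section III-C extends the results to vanishing denominators.

**Lemma 3 (product formula).** Let $a_t=(f_t,g_t)\in\mathcal F$ be arbitrary, and let $(f,g)$ be the value of $a_1\otimes\cdots\otimes a_k$ under any bracketing. Then

$$
g(x_0)f(x_k\mid x_0)=\int\prod_{t=1}^{k}g_t(x_{t-1})f_t(x_t\mid x_{t-1})\,dx_{1:k-1}. \tag{3}
$$

**Theorem 4** ([1, Def. 2 and Thm. 3])**.** The operator $\otimes$ is associative on $\mathcal F$. For the elements $a_t=(f_t,g_t)$ given by

$$
f_t(x_t\mid x_{t-1})=p(x_t\mid y_t,x_{t-1}),\qquad g_t(x_{t-1})=p(y_t\mid x_{t-1}),
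$$

so that $a_1=\big(p(x_1\mid y_1),\,p(y_1)\big)$, the prefix sums are

$$
a_1\otimes\cdots\otimes a_k=\big(p(x_k\mid y_{1:k}),\ p(y_{1:k})\big).
$$

Appendix I proves Lemma 3 and Theorem 4. One scan therefore returns every filtering density and every marginal likelihood.

**Remark 5.** Multiplying each $g_t$ by a positive constant multiplies (3) by a positive constant. The filtering densities are thus unaffected when the likelihoods are known only up to scale.

### B. Bayesian smoothing

Let $\mathcal S$ be the set of functions $s$ such that $s(\cdot\mid z)$ is a probability density for every $z$. We write $\odot$ for the smoothing operator to distinguish it from $\otimes$.

**Definition 6.** For $s_i,s_j\in\mathcal S$, the smoothing operator is

$$
(s_i\odot s_j)(x\mid z)=\int s_i(x\mid x')\,s_j(x'\mid z)\,dx'.
$$

With unit likelihoods, (2) has $D=1$. Hence smoothing uses the filtering operator with the operands reversed:

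$$
(s_j,1)\otimes(s_i,1)=(s_i\odot s_j,\,1). \tag{4}
$$

**Theorem 7** ([1, Def. 5 and Thm. 6])**.** The operator $\odot$ is associative on $\mathcal S$. Let $s_k(x_k\mid x_{k+1})=p(x_k\mid y_{1:k},x_{k+1})$ for $k<n$, and let $s_n(x_n\mid\cdot)=p(x_n\mid y_{1:n})$. Then

$$
s_k\odot\cdots\odot s_n=p(x_k\mid y_{1:n}).
$$

The proof is in Appendix II. By (4), the filtering scan applied to $(s_n,1),\dots,(s_1,1)$ returns every smoothing density.

### C. Additional aspects

*Blocks.* Applied to the filtering elements $a_{i+1},\dots,a_j$, formula (3) gives $gf=p(x_j,y_{i+1:j}\mid x_i)$. This identifies the block filtering elements of [1].

*Vanishing denominators.* When the noises have bounded support, $D(z)$ can be zero, and (2) leaves $f_{ij}(\cdot\mid z)$ undefined. Assign any fixed density to it. At such a $z$ we have $g_j(x')f_i(x'\mid z)=0$ for almost every $x'$, so both sides of (6) in Appendix I vanish. Lemma 3 and the formula for the prefix sums in Theorem 4 therefore still hold for every bracketing, with the same proofs. Two bracketings of arbitrary elements can then differ only in $f(\cdot\mid z)$ at points where $g(z)=0$.

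*Other state spaces.* The proofs are unchanged if Lebesgue measure is replaced by any $\sigma$-finite measure, such as counting measure on a countable set.

## IV. Parallel linear/Gaussian filter and smoother

We now specialize to the model

$$
x_k=F_{k-1}x_{k-1}+u_{k-1}+q_{k-1},\qquad y_k=H_kx_k+d_k+r_k,
$$

where $x_0\sim\mathrm N(m_0,P_0)$, $q_k\sim\mathrm N(0,Q_k)$, and $r_k\sim\mathrm N(0,R_k)$ are independent, and $Q_k,R_k$ are positive definite.

We use the standard conditioning formula. If $x\sim\mathrm N(m,P)$ and $y\mid x\sim\mathrm N(Hx+d,R)$, then

$$
y\sim\mathrm N(Hm+d,S),\qquad x\mid y\sim\mathrm N\big(m+K(y-Hm-d),\,(I-KH)P\big),
$$

where $S=HPH^\top+R$ and $K=PH^\top S^{-1}$.

### A. Linear/Gaussian filtering

Call an element *Gaussian* with parameters $(A,b,C,\eta,J)$ if

$$
f(x\mid z)=\mathrm N(x;Az+b,C),\qquad g(z)\propto\exp\!\big(\eta^\top z-\tfrac12z^\top Jz\big), \tag{5}
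$$

where $C$ and $J$ are symmetric positive semidefinite. When $C$ is singular, $f(x\mid z)\,dx$ denotes the Gaussian measure, and (2) is read as a formula for measures.

Dropping time indices, apply the conditioning formula with $m=Fz+u$ and $P=Q$, and put $e=y-Hu-d$. The elements of Theorem 4 are then Gaussian with

$$
\begin{gathered}
A=(I-KH)F,\qquad b=u+Ke,\qquad C=(I-KH)Q,\\
\eta=F^\top H^\top S^{-1}e,\qquad J=F^\top H^\top S^{-1}HF.
\end{gathered}
$$

For the first element, take $(F,u,Q)=(0,\ F_0m_0+u_0,\ F_0P_0F_0^\top+Q_0)$.

**Lemma 8** (cf. [1, Lemma 8])**.** If $a_i$ and $a_j$ are Gaussian, then $M=(I+C_iJ_j)^{-1}$ exists and $a_i\otimes a_j$ is Gaussian with

$$
\begin{aligned}
A_{ij}&=A_jMA_i,\\
b_{ij}&=A_jM(b_i+C_i\eta_j)+b_j,\\
C_{ij}&=A_jMC_iA_j^\top+C_j,\\
\eta_{ij}&=A_i^\top M^\top(\eta_j-J_jb_i)+\eta_i,\\
J_{ij}&=A_i^\top M^\top J_jA_i+J_i.
\end{aligned}
$$

Appendix III obtains these five parameters as the coefficients of one quadratic. The device is a probabilistic analogue of the dual functions used for linear quadratic control in [10].

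### B. Linear/Gaussian smoothing

Let $p(x_k\mid y_{1:k})=\mathrm N(x_k;\bar x_k,P_k)$. Treating $x_{k+1}$ as the observation in the conditioning formula gives $s_k=\mathrm N(x_k;E_kx_{k+1}+c_k,L_k)$ for $k<n$, where

$$
\begin{gathered}
E_k=P_kF_k^\top(F_kP_kF_k^\top+Q_k)^{-1},\\
c_k=\bar x_k-E_k(F_k\bar x_k+u_k),\qquad L_k=(I-E_kF_k)P_k.
\end{gathered}
$$

The last element has $(E_n,c_n,L_n)=(0,\bar x_n,P_n)$. By (4) and Lemma 8 with $\eta=0$ and $J=0$, the product $s_i\odot s_j$ has parameters

$$
\big(E_iE_j,\ \ E_ic_j+c_i,\ \ E_iL_jE_i^\top+L_i\big).
$$

## V. Comparison with earlier arguments

The proof of Theorems 4 and 7 in [1] consists of twelve separate integral calculations. Appendices I and II have three displayed identities, none of which contains a quotient.

| Claim | Proof in [1] | Present proof |
|---|---|---|
| $\otimes$ is associative | Four expansions: two components under two bracketings | The case $k=3$ of (3) |
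| Filtering prefix sums | An induction step and a boundary step, each for two components | The integrand of (3) is the joint density |
| $\odot$ is associative | Two expansions | A special case of $\otimes$ |
| Smoothing products | An induction step on auxiliary densities and a boundary step | One factorization, iterated |

The observation in [4] can shorten the second row. However, it covers only the left-to-right bracketing, so it still relies on the calculation in the first row.

The argument in [5] uses an associativity lemma followed by a separate induction for each pass. Deducing Theorem 4 from it would additionally require identity (6) and the treatment of vanishing likelihoods, and Theorem 7 would still need its own proof. Here, the induction in Lemma 3 does the work of both the associativity lemma and the forward induction.

## VI. Conclusion and Discussion

We have proved the filtering and smoothing theorems of [1] by following the product $gf$ instead of its two factors. On this product, each application of the filtering operator simply integrates out the state shared by its operands. Different bracketings integrate out the same states in different orders, and for the filtering elements the result is a marginal of the joint density.

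The algorithms and their costs are those of [1]. In particular, the $O(\log n)$ bound counts rounds of operator applications. It becomes a bound on running time when each application has bounded cost, as in finite-state and linear/Gaussian models of fixed dimension.

## Appendix I

This appendix contains the proofs for filtering.

### A. Proof of Lemma 3

Multiplying the first two lines of (2) cancels $D$:

$$
g_{ij}(z)f_{ij}(x\mid z)=\int\big[g_i(z)f_i(x'\mid z)\big]\big[g_j(x')f_j(x\mid x')\big]\,dx'. \tag{6}
$$

Formula (3) is trivial for $k=1$. For $k>1$, the outermost operation joins a product of $a_1,\dots,a_r$ to a product of $a_{r+1},\dots,a_k$. By induction, each of these satisfies (3). Substituting the two integrals into (6), with $x'=x_r$, gives (3) by Tonelli's theorem. ∎

### B. Associative property

Let $(f,g)$ be either bracketing of $a_1\otimes a_2\otimes a_3$. By (2), the likelihood $g_1$ enters neither $f$ nor any denominator, and it enters $g$ only as an overall factor. We may therefore assume $g_1=1$. Then $g$ is a product of denominators, so it is positive.

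By (3), the two bracketings have the same $gf$. Integrating over $x_3$ shows that they have the same $g$, and dividing shows that they have the same $f$. ∎

### C. Proof of Theorem 4

It remains to identify the prefix sums. The product rule gives $g_tf_t=p(x_t,y_t\mid x_{t-1})$, so the integrand of (3) is the joint density (1). Hence

$$
g(x_0)f(x_k\mid x_0)=\int p(x_{1:k},y_{1:k})\,dx_{1:k-1}=p(x_k,y_{1:k}).
$$

Integrating over $x_k$ gives $g=p(y_{1:k})$, and dividing gives $f=p(x_k\mid y_{1:k})$. ∎

## Appendix II

This appendix contains the proofs for smoothing.

### A. Associative property

By (4), this is the associative property of $\otimes$ for elements with $g=1$, whose products are always defined. ∎

### B. Proof of Theorem 7

For $k<n$, integrate the joint density $p(x_{1:n},y_{1:n})$ over all states except $x_k$ and $x_{k+1}$. By (1), the integral splits at $x_{k+1}$:

$$
\begin{aligned}
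p(x_k,x_{k+1},y_{1:n})&=p(x_k,x_{k+1},y_{1:k})\,p(y_{k+1:n}\mid x_{k+1})\\
&=s_k(x_k\mid x_{k+1})\,\big[p(x_{k+1},y_{1:k})\,p(y_{k+1:n}\mid x_{k+1})\big].
\end{aligned}
$$

Integrating over $x_k$ identifies the bracket as $p(x_{k+1},y_{1:n})$. Integrating over $x_{k+1}$ instead, and dividing by $p(y_{1:n})$, gives $p(x_k\mid y_{1:n})=s_k\odot p(x_{k+1}\mid y_{1:n})$. This is the classical backward recursion [11]. Iterating it from $s_n=p(x_n\mid y_{1:n})$ proves the theorem. ∎

## Appendix III

This appendix proves Lemma 8, starting from one Gaussian integral.

Let $C,J$ be symmetric positive semidefinite and put $B=C^{1/2}$. Since $\det(I+CJ)=\det(I+BJB)>0$, the matrix $M=(I+CJ)^{-1}$ exists. The identity $(I+CJ)B=B(I+BJB)$ gives $MC=B(I+BJB)^{-1}B$, which is symmetric positive semidefinite. Exchanging $C$ and $J$ shows the same for $M^\top J$, which therefore equals $JM$.

Write $x\sim\mathrm N(\mu,C)$ as $x=\mu+B\xi$ with $\xi\sim\mathrm N(0,I)$. Completing the square in $\xi$ and then using $M=I-MCJ$ gives

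$$
\begin{aligned}
\log\mathrm E\,e^{v^\top x-\frac12x^\top Jx}
&=v^\top\mu-\tfrac12\mu^\top J\mu+\tfrac12(v-J\mu)^\top MC(v-J\mu)+\tfrac12\log\det M\\
&=v^\top M\mu+\tfrac12v^\top MCv-\tfrac12\mu^\top M^\top J\mu+\tfrac12\log\det M.
\end{aligned} \tag{7}
$$

In particular, $0<D<\infty$ for any two Gaussian elements.

For an element $(f,g)$, define $\Lambda(\lambda,z)=\log\int e^{\lambda^\top x}g(z)f(x\mid z)\,dx$. An everywhere finite moment generating function determines its distribution, so (5) is equivalent to

$$
\Lambda(\lambda,z)=\lambda^\top(Az+b)+\tfrac12\lambda^\top C\lambda+\eta^\top z-\tfrac12z^\top Jz+\text{const}. \tag{8}
$$

Integrating (6) against $e^{\lambda^\top x}$ gives

$$
e^{\Lambda_{ij}(\lambda,z)}=g_i(z)\int e^{\Lambda_j(\lambda,x')}f_i(x'\mid z)\,dx'.
$$

Now apply (7) with $C=C_i$, $J=J_j$, $\mu=A_iz+b_i$, and $v=A_j^\top\lambda+\eta_j$:

$$
\begin{aligned}
\Lambda_{ij}(\lambda,z)={}&\lambda^\top b_j+\tfrac12\lambda^\top C_j\lambda+\eta_i^\top z-\tfrac12z^\top J_iz\\
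&+v^\top M\mu+\tfrac12v^\top MC_iv-\tfrac12\mu^\top M^\top J_j\mu+\text{const}.
\end{aligned}
$$

This has the form (8). The term bilinear in $\lambda$ and $z$ gives $A_{ij}$. The terms linear and quadratic in $\lambda$ give $b_{ij}$ and $C_{ij}$, and those linear and quadratic in $z$ give $\eta_{ij}$ and $J_{ij}$. Finally, $C_{ij}$ and $J_{ij}$ are symmetric positive semidefinite because $C_j$, $J_i$, $MC_i$, and $M^\top J_j$ are. ∎

## References

[1] S. Särkkä and Á. F. García-Fernández, "Temporal parallelization of Bayesian smoothers," *IEEE Trans. Autom. Control*, vol. 66, no. 1, pp. 299–306, 2021. arXiv:1905.13002.

[2] R. E. Ladner and M. J. Fischer, "Parallel prefix computation," *J. ACM*, vol. 27, no. 4, pp. 831–838, 1980.

[3] G. E. Blelloch, "Prefix sums and their applications," Carnegie Mellon University, Tech. Rep. CMU-CS-90-190, 1990.

[4] S. Särkkä and Á. F. García-Fernández, "On the performance of prefix-sum parallel Kalman filters and smoothers on GPUs," arXiv:2511.10363, 2025.

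[5] S. S. Hassan, S. Särkkä, and Á. F. García-Fernández, "Temporal parallelization of inference in hidden Markov models," *IEEE Trans. Signal Process.*, vol. 69, 2021. arXiv:2102.05743.

[6] P. Del Moral, *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, 2004.

[7] O. Cappé, E. Moulines, and T. Rydén, *Inference in Hidden Markov Models*. Springer, 2005.

[8] E. Di Lavore, M. Román, and M. Széles, "Normalized probabilistic semantics is not associative," *Proc. ACM Program. Lang.*, vol. 11, no. POPL, Art. 33, 2027. arXiv:2510.01131.

[9] M. Schauer, F. van der Meulen, and A. Q. Wang, "Compositionality in algorithms for smoothing," *Compositionality*, vol. 8, no. 3, 2026. arXiv:2303.13865.

[10] S. Särkkä and Á. F. García-Fernández, "Temporal parallelisation of dynamic programming and linear quadratic control," arXiv:2104.03186, 2021.

[11] G. Kitagawa, "Non-Gaussian state-space modeling of nonstationary time series," *J. Amer. Statist. Assoc.*, vol. 82, no. 400, pp. 1032–1041, 1987.
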